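# Pessimistic Selection Is Nearly Complete under Arbitrarily Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimism is a standard way to choose among models or policies whose values are estimated with error: subtract a penalty from each estimate and take the largest result. Its optimality is understood mainly for independent errors and for particular performance criteria. In practice, the candidates are evaluated on the same data, so their errors are correlated. In this work, we determine how much pessimism can lose against an arbitrary selection rule when $n$ values are observed through additive noise with any known joint law. Whatever guarantees a rule offers against the individual candidates, a pessimistic rule offers all of them within a factor $O(\log\log n)$. No moment condition is needed. The factor is tight: for some bounded noise, the minimax regret is at most $9$, while every rule that scores the candidates separately has regret $\Omega(\log\log n)$. Two refined results reduce the factor to a constant for independent noise and for Gaussian noise with any covariance. In the Gaussian case we also describe all attainable guarantees up to constants.

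## 1 Introduction

Offline learning often ends with a selection step. Several policies have been trained, each has a noisy estimate of its value, and one must be deployed. Yang, Qi, Cui and Chen (2021) proposed pessimistic model selection (PMS) for this task. They refit each candidate on a growing sequence of data chunks, evaluate it on the next chunk, and return the candidate with the largest lower confidence limit. Their guarantee is comparator-wise: the shortfall against each candidate is controlled by that candidate's own confidence width.

This leaves open whether a rule of another form could give much better guarantees. Xiao et al. (2021) showed that the usual criteria do not settle the matter in offline bandits. Pessimistic, greedy and optimistic rules are all nearly minimax, and no rule is instance optimal. Mahdian, Mao and Wang (2022) compared against the best rule for the given noise law. They proved that subtracting fixed offsets approximates the minimax regret within a factor $57000$, provided that the errors are independent. To our knowledge, the right factor was unknown for correlated errors, and it was unknown for comparator-wise guarantees even under independence.

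In this work, we settle both questions. Our rule is the pessimistic maximization of PMS. Our analysis, which loosely resembles its sequential scheme, uses chunks of pure noise: the chunks seen so far act as the true values, and the next chunk acts as the evaluation error. Table 1 summarizes the outcome.

| Noise law | Worst-case regret | All comparator-wise guarantees |
|---|---|---|
| Independent | $\Theta(1)$ (Mahdian et al., 2022) | $\Theta(1)$ (Theorem 3) |
| Gaussian, any covariance | $\Theta(1)$ (Theorem 3) | $\Theta(1)$ (Theorem 3) |
| Arbitrary | $\Theta(\log\log n)$ (Corollary 1, Theorem 5) | $\Theta(\log\log n)$ (Corollary 1, Theorem 5) |

**Table 1:** The largest factor by which the best pessimistic rule can lose to an unrestricted rule.

Our contributions are the following.

- For every noise law, we match every attainable vector of guarantees by a pessimistic rule, within a factor $O(\log\log n)$. For worst-case regret, the penalties are simply medians.
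- We prove a matching lower bound against all index rules. Hence the constant-factor theorem of Mahdian et al. (2022) is false without independence.
- For Gaussian noise, we characterize the attainable guarantees by one inequality. For Gaussian offline bandits, this gives the optimal confidence multiplier up to a constant.

## 2 Related Work

**Optimality of Pessimism:** Jin et al. (2021), Rashidinejad et al. (2021) and Li et al. (2022) prove near-minimax rates for pessimistic algorithms over classes defined by coverage. A recent preprint (arXiv:2612.44285) characterizes the minimax complexity of offline bandits with a given reward class. Xiao et al. (2021) justify pessimism for independent sub-Gaussian arms through one weighted-minimax criterion. We allow every weighting of the comparators and every noise law.

**Selection from Noisy Observations:** Choosing the largest observation is optimal under classical symmetry and monotonicity conditions (Bahadur and Goodman, 1952; Eaton, 1967). The closest work to ours is Mahdian et al. (2022). We use their model without its independence assumption. Like them, we obtain lower bounds from instances whose convolutions with the noise coincide. Azizzadenesheli et al. (2023) study random values and approximate the reward instead of the regret.

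**Comparator-Dependent Guarantees:** In online learning, attainable regret vectors were studied by Koolen (2013), Lattimore (2015) and Foster et al. (2015). Our Gaussian criterion resembles the offset complexity of Foster et al., and its independent case resembles the Kraft-type conditions of Barron et al. (1999). The harmonic sum in our proof is familiar from leave-one-out and follow-the-leader arguments.

## 3 Background and Notations

There are $n\ge2$ candidates with unknown values $\theta\in\mathbb R^n$. We observe $X=\theta+Z$, where $Z$ has a known law that does not depend on $\theta$. A rule $\delta$ maps $X$, possibly at random, to a candidate in $[n]=\{1,\dots,n\}$. Its *profile* is the vector with entries
$$r_c(\delta)=\sup_{\theta\in\mathbb R^n}\mathbb E\,(\theta_c-\theta_{\delta(X)})_+,\qquad c\in[n].$$
Thus $r_c(\delta)$ is the guarantee against comparator $c$. The worst-case regret is $\mathrm{Reg}(\delta)=\max_c r_c(\delta)$, and $\mathrm{OPT}=\inf_\delta\mathrm{Reg}(\delta)$. A vector $r\in(0,\infty)^n$ is *attainable* if some rule has profile at most $r$ in every coordinate.

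For penalties $b\in\mathbb R^n$, the *pessimistic rule* $\pi_b$ returns the smallest maximizer of $X_j-b_j$. More generally, an *index rule* maximizes $f_j(X_j)$ for arbitrary measurable scores $f_j$, breaking ties by a priority order. The scores and the order may depend on the noise law and may be random, but they are independent of $X$.

Logarithms are natural, $H_m=\sum_{k=1}^m 1/k$, and $\bar\Phi=1-\Phi$ is the standard normal tail.

## 4 Pessimistic Selection for a Target Profile

Fix a target $r\in(0,\infty)^n$ and a reference candidate $o\in\arg\min_j r_j$. Let $\mu_j$ be a median of $Z_j-Z_o$. For $t\ge r_o$, define
$$Y_j=Z_j-Z_o-\mu_j,\qquad S_t=\{j:r_j\le t\},\qquad Y^*_t=\max_{j\in S_t}Y_j .$$
Since $Y_o=0$, we have $Y_t^*\ge0$.

### 4.1 Difficulties and Challenges

All we know is that some unspecified rule attains $r$. From this we must derive simultaneous confidence bounds. Comparing two candidates gives $\Pr(Y_j\ge u)=O(r_j/u)$, so a union bound would lose a factor $n$.

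For independent noise, one can hide a good candidate among those that look good by chance, and conclude that large errors must be rare. Under correlation this argument fails. The other coordinates may reveal the whole noise vector, and with it the hidden candidate.

### 4.2 Sequential Evaluation on Noise

Take $k+1$ independent copies of the noise and give their sum to the unspecified rule. Any $k$ copies can be regarded as the truth, with the remaining copy as the error. One output must therefore be good for all $k+1$ explanations.

On $S_t$, this implies that adding a chunk lowers the maximum of the running average by at most $t/k$ in expectation. After $m=O(\log n)$ chunks, a union bound over the candidates becomes affordable. The accumulated cost is $tH_{m-1}=O(t\log\log n)$. The chunks appear only in the analysis, and the resulting procedure is short.

> **Algorithm 1: Pessimistic selection for a target profile**
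>
> **Input:** observation $X$, target $r$, multiplier $\kappa$.
> 1. Choose $o\in\arg\min_j r_j$ and medians $\mu_j$ of $Z_j-Z_o$.
> 2. Set $b_j=\mu_j+8\kappa r_j$.
>
> **Return** $\pi_b(X)$.

## 5 Theoretical Results

We use two conditions, and then show that the first implies the second. Proofs are in Appendix B.

**Assumption 1.** The target $r$ is attainable.

**Assumption 2.** $\kappa\ge288$, and $\Pr(Y_t^*\le\kappa t)\ge1/2$ for every $t\ge r_o$.

Assumption 2 asks for confidence $1/2$ at each scale separately. It says nothing about tails or about several scales at once.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 has profile at most $72\kappa r$.*

**Theorem 2.** *For every noise law, Assumption 1 implies Assumption 2 with*
$$\kappa=\kappa_n:=288+32\log\log(2n).$$

Together they give our main guarantee.

**Corollary 1.** *For every noise law and every attainable $r$, some pessimistic rule has profile at most $72\kappa_n r$. Moreover, for any reference $o$, the rule $\pi_\mu$ satisfies $\mathrm{Reg}(\pi_\mu)\le72\kappa_n\,\mathrm{OPT}$.*

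For the second claim, take all $r_j$ equal to any $R>\mathrm{OPT}$. The common penalty $8\kappa_nR$ does not affect the choice, so we may let $R\downarrow\mathrm{OPT}$.

Corollary 1 helps explain the findings of Xiao et al. (2021). After centering, the penalty of a candidate can be taken proportional to the guarantee wanted against it. Worst-case regret asks for equal guarantees, so it cannot reveal the benefit of unequal penalties.

## 6 Two Refined Guarantees

The dependence on $n$ disappears in two common cases.

**Theorem 3.** *Assumption 1 implies Assumption 2 with $\kappa=2560$ if the coordinates of $Z$ are independent, and with $\kappa=288$ if $Z$ is Gaussian with any covariance.*

**The Gaussian frontier:** For Gaussian noise we can also say which targets are attainable. Consider the following condition on $w\in(0,\infty)^n$:
$$\mathbb E\max_j\,(Z_j-Z_o-w_j)_+\le w_o\quad\text{for some }o\in\arg\min_jw_j.\tag{1}$$

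**Theorem 4.** *Let $Z$ be centered Gaussian. If $w$ satisfies (1), then $\pi_w$ has profile at most $4w$. Conversely, if $r$ is attainable, then $2304\,r$ satisfies (1).*

In a Gaussian offline bandit, the errors $Z_j\sim\mathcal N(0,\sigma_j^2)$ are independent, with $\sigma_j>0$. The criterion then takes the explicit form
$$\sum_j w_j\,\bar\Phi(w_j/\sigma_j)\le\min_jw_j.\tag{2}$$

**Corollary 2.** *In this model, if $w\ge\sigma$ satisfies (2), then $\pi_w$ has profile at most $3w$. If $r\ge\sigma$ is attainable, then $11520\,r$ satisfies (2). In particular, up to universal constants,*
$$\inf\{\beta:\beta\sigma\text{ is attainable}\}\asymp\sqrt{\log\frac{\sum_j\sigma_j}{\min_j\sigma_j}}.$$

The last display gives the best multiplier that any rule can achieve when guarantees are proportional to standard errors, as in PMS.

## 7 Hardness Results

The factor in Corollary 1 cannot be improved, even for worst-case regret and even with nonlinear scores.

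**Theorem 5.** *For every sufficiently large $n$, there is a finitely supported noise law on $\mathbb R^n$ with $\mathrm{OPT}\le9$ for which every index rule has worst-case regret at least $\frac17\log\log n$.*

Subtracting the mean makes this noise unbiased and changes neither conclusion.

**Instance setup.** The noise is a uniformly chosen row of a fixed matrix with entries in $\{0,\dots,M\}$, where $M\asymp\log\log n$. The frequency of level $\ell$ decays doubly exponentially in $\ell$. An index rule cannot distinguish a candidate of value $M$ from a candidate of value $0$ and error $M$.

**A better procedure.** Large errors come with many slightly smaller ones. As in list decoding, these narrow the noise down to a short list of rows. We then act pessimistically over that list. The decay of the levels ensures that some candidate is nearly optimal under this data-dependent penalty. Appendix C gives the proof.

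## 8 Conclusion

Fixed penalties reproduce the guarantees of any selection rule within a factor $O(\log\log n)$, and correlated noise can force a loss of this order. For independent or Gaussian errors the loss is a constant. In particular, for Gaussian evaluation errors, no redesign of the selection step improves the guarantees of well-chosen lower confidence bounds by more than a constant factor.

## Appendix A: Comments on the Model

Our results assume that the noise law is known and does not depend on $\theta$, and that $\theta$ ranges over all of $\mathbb R^n$. They do not cover rules that exploit known constraints on the values, or side information beyond $X$. Algorithm 1 takes the target as an input, and we give an explicit test of attainability only for Gaussian noise. The constants are not optimized.

## Appendix B: Technical Proofs

Assumption 1 is in force in Lemmas 1–4, and $\delta$ denotes a rule attaining $r$.

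**Lemma 1.** *Let $S\subseteq[n]$ be nonempty, $g\in\mathbb R^n$ and $k\ge1$. Let $Y^0,\dots,Y^k$ be independent copies of $Y$, and put $\theta^i=g+\sum_{l\ne i}Y^l$. If each $c_i\in S$ is a measurable function of $(Y^l)_{l\ne i}$, then*
$$\mathbb E\min_{j\in S}\sum_{i=0}^k(\theta^i_{c_i}-\theta^i_j)_+\le\sum_{i=0}^k\mathbb E\,r_{c_i}.$$

*Proof.* Let $Z^l$ be the copy of $Z$ underlying $Y^l$. For $A>0$, set
$$\tilde\theta^i=g-k\mu-A\mathbf 1_{S^c}+\sum_{l\ne i}Z^l.$$
The vector $\tilde\theta^i+Z^i$ does not depend on $i$. Let $D$ be the output of $\delta$ on it. Conditioning on $(Z^l)_{l\ne i}$ gives $\mathbb E(\tilde\theta^i_{c_i}-\tilde\theta^i_D)_+\le\mathbb E r_{c_i}$. Sum over $i$, and bound the sum at $D$ below by its minimum over $j\in[n]$.

For $j\in S$ we have $\tilde\theta^i_{c_i}-\tilde\theta^i_j=\theta^i_{c_i}-\theta^i_j$. For $j\notin S$ this difference increases to infinity with $A$. Monotone convergence finishes the proof. ∎

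**Lemma 2.** *For every $j$ and $u>0$, both $\Pr(Y_j\ge u)$ and $\Pr(Y_j\le-u)$ are at most $8r_j/u$.*

*Proof.* Assume $j\ne o$. Apply Lemma 1 with $k=1$, $S=\{o,j\}$, $c_0=j$, $c_1=o$, $g_o=0$ and $g_j=-u/2$. On $\{Y^1_j\ge u,\ Y^0_j\le0\}$ the minimum is at least $u/2$. Since $0$ is a median of $Y_j$, we get $\frac u4\Pr(Y_j\ge u)\le r_j+r_o\le2r_j$. For the lower tail, use $g_j=u/2$ and the event $\{Y_j^1\ge0,\ Y_j^0\le-u\}$. ∎

**Lemma 3.** *For $t\ge r_o$, $m\ge2$ and independent copies $Y^1,\dots,Y^m$ of $Y$,*
$$\mathbb E\min_{j\in S_t}\frac1m\sum_{i=1}^m\Big(\max_{c\in S_t}Y^i_c-Y^i_j\Big)\le tH_{m-1}.$$

*Proof.* For nonempty $J\subseteq[m]$, let $F(J)=\max_{j\in S_t}|J|^{-1}\sum_{l\in J}Y_j^l$. Let $\bar F_k$ be the average of $F(J)$ over all $J$ of size $k$.

Fix $J$ of size $k+1$. Apply Lemma 1 to the copies indexed by $J$, with $g=0$, $S=S_t$ and $c_i$ the smallest maximizer of $\theta^i$ on $S_t$. The minimum in that lemma equals
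$$k(k+1)\Big[\frac1{k+1}\sum_{i\in J}F(J\setminus\{i\})-F(J)\Big],$$
and its expectation is at most $(k+1)t$. Averaging over $J$ shows that $\bar F_k-\bar F_{k+1}$ is nonnegative and has mean at most $t/k$. The sum of these differences over $k<m$ is $\bar F_1-\bar F_m$, which is the variable in the statement. Only nonnegative variables were integrated, so no moment of $Y$ is needed. ∎

**Lemma 4.** *Let $c\in S\subseteq[n]$, and let $\Delta_j\ge16r_j$ be real numbers for $j\in S$. Suppose that, with probability at least $1/2$,*
$$Y_j\le\Delta_j/2\ \text{ for all }j\in S,\qquad\text{and}\qquad Y_c\ge-\Delta_c/4.\tag{3}$$
*Then the smallest maximizer $I$ of $Y_j-\Delta_j$ on $S$ satisfies $\mathbb E\Delta_I\le9\Delta_c$.*

*Proof.* Apply Lemma 1 with $k=1$, $g=-\frac34\Delta$ on $S$, $c_0=I$ computed from $Y^1$, and $c_1=c$. If $Y^0$ satisfies (3), then for every $j\in S$,
$$\theta^0_j+\theta^1_j=(Y^1_j-\Delta_j)+(Y_j^0-\Delta_j/2)\le Y^1_I-\Delta_I.$$
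On the same event, $\theta^0_I+\theta^1_c\ge Y_I^1-\frac34\Delta_I-\Delta_c$. So the minimum in Lemma 1 is at least $(\Delta_I/4-\Delta_c)_+$. Since $Y^0$ is independent of $I$,
$$\tfrac12\big(\tfrac14\mathbb E\Delta_I-\Delta_c\big)\le\mathbb Er_I+r_c\le\tfrac1{16}(\mathbb E\Delta_I+\Delta_c).$$
Rearranging proves the claim. ∎

**Proof of Theorem 1.** Apply Lemma 4 with $S=S_t$, $c=o$, $\Delta_o=16r_o$, and $\Delta_j=2\kappa t$ for $j\neq o$. Assumption 2 gives (3). If $Y^*_t>2\kappa t$, then $I\ne o$. Therefore
$$\Pr(Y_t^*>2\kappa t)\le\frac{72\,r_o}{\kappa t}.\tag{4}$$
Put $t_k=2^kr_o$ for $k\ge1$. Each $j$ has a $k$ with $r_j\le t_k\le2r_j$. Summing (4) over $k$ yields
$$\Pr(Y_j\le4\kappa r_j\text{ for all }j)\ge1-72/\kappa\ge3/4.\tag{5}$$

Now fix $\theta$ and $c$. Let $S=\{j:\theta_j\le\theta_c\}$ and $\Delta_j=\theta_c-\theta_j+8\kappa r_j$. By (5) and Lemma 2, event (3) has probability at least $3/4-4/\kappa\ge1/2$.

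Algorithm 1 maximizes $Y_j-\Delta_j$ over $[n]$. If its output lies outside $S$, its shortfall against $c$ is zero. Otherwise its output is the index $I$ of Lemma 4, and the shortfall is at most $\Delta_I$. The expected shortfall is thus at most $9\Delta_c=72\kappa r_c$. ∎

**Proof of Theorem 2.** Write $\kappa=\kappa_n$ and suppose that $\Pr(Y_t^*>\kappa t)>1/2$. For $j\in S_t$, Lemma 2 gives $\Pr(Y_j\ge\kappa t/2)\le16/\kappa\le1/8$. Hence
$$\Pr(Y^*_t-Y_j>\kappa t/2)\ge3/8.$$
Take $m=\lceil8\log(2n)\rceil$ copies of $Y$. By Hoeffding's inequality, with probability at least $1-ne^{-m/8}\ge1/2$, every $j\in S_t$ has this gap in at least $m/8$ copies. Lemma 3 then gives $\kappa t/32\le tH_{m-1}$. But $H_{m-1}\le1+\log(8\log(2n))<4+\log\log(2n)$, which contradicts the definition of $\kappa_n$. ∎

**Proof of Theorem 3.** *Gaussian noise.* Here $Y$ is centered Gaussian, so $(Y^1+Y^2)/2$ has the law of $Y/\sqrt2$. Lemma 3 with $m=2$ gives $(1-2^{-1/2})\mathbb EY^*_t\le t$. Markov's inequality proves the claim.

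*Independent noise.* We may assume $S_t\ne\{o\}$. Put $u=320t$. By Lemma 2, $\Pr(|Y_j|>u)\le1/20$ on $S_t$. By independence and Fubini's theorem, there are constants $a_j$ such that $W_j=Z_j-a_j$ satisfies $\Pr(|W_j|>u)\le1/20$ for every $j\in S_t$, including $o$. Some outcome has $|Y_j|,|W_j|,|W_o|\le u$, so $|a_j-a_o-\mu_j|\le3u$.

Let $q_j=\Pr(W_j>4u)$. It suffices to show that $\sum_{j\in S_t\setminus\{o\}}q_j\le1/4$. Indeed, we then have $Y_t^*\le8u=2560t$ with probability at least $3/4-1/20$.

Suppose the sum is larger. Since $q_j\le1/20$, there is $T\subseteq S_t\setminus\{o\}$ with $q_j>0$ on $T$ and $\sum_{j\in T}q_j\in[1/5,1/4]$. Define priors on $\theta$, independent of the noise, as follows.

- Under $P_0$, set $\theta_o=2u$ and $\theta_i=0$ outside $T\cup\{o\}$. For $i\in T$, draw $\theta_i$ independently from the law of $W_i$ given $|W_i|\le u$.
- Under $P_j$, for $j\in T$, do the same, but draw $\theta_j$ from the law of $W_j$ given $W_j>4u$.

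The guarantees against $o$ and $j$ give $P_0(\delta\in T)\le1/320$ and $P_j(\delta\ne j)\le1/640$.

Let $E_j=\{W_i\le4u\text{ for all }i\in T\setminus\{j\}\}$, which has probability at least $3/4$. The law of $X$ under $P_0$ given $E_j\cap\{W_j>4u\}$ equals its law under $P_j$ given $E_j\cap\{|W_j|\le u\}$, because $\theta_j$ and $W_j$ exchange roles. The latter event has probability above $1/2$, so $\delta=j$ with probability at least $1/2$ under this common law. The former events are disjoint over $j\in T$. Hence $P_0(\delta\in T)\ge\frac12\cdot\frac34\cdot\frac15>\frac1{320}$, a contradiction. ∎

**Proof of Theorem 4.** If $I=\pi_w(X)$, then
$$\theta_c-\theta_I\le(Z_I-Z_o-w_I)+(Z_o-Z_c)+w_c.$$
By symmetry and (1), $\mathbb E(Z_o-Z_c)_+=\mathbb E(Z_c-Z_o)_+\le w_c+w_o$. The expected shortfall is therefore at most $2w_o+2w_c\le4w_c$.

For the converse we use Gaussian isoperimetry (Borell, 1975): if $F$ is an $s$-Lipschitz function of a standard Gaussian vector and $\Pr(F\le u)\ge\Phi(a)$, then $\Pr(F>u+sx)\le\bar\Phi(a+x)$ for all $x\ge0$.

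Here $\mu=0$. Take $\kappa=288$, $t=t_k$ and $u=2\kappa t_k$, and define $a>0$ by $\bar\Phi(a)=2^{-k-2}$. By Theorem 3 and (4), $\Pr(Y_t^*\le u)\ge\Phi(a)$. Each $Y_j$ with $j\in S_t$ therefore has standard deviation at most $u/a$. So $Y_t^*$ is a $(u/a)$-Lipschitz function of a standard Gaussian vector. For $\lambda\ge1$,
$$\Pr(Y^*_t>\lambda u)\le\bar\Phi(\lambda a)\le\tfrac12\big(2\bar\Phi(a)\big)^\lambda=\tfrac12\,2^{-(k+1)\lambda}.$$
The second inequality holds because $\log(2\bar\Phi)$ is concave and vanishes at $0$. Integrating over $\lambda\ge2$ gives
$$\mathbb E(Y^*_{t_k}-4\kappa t_k)_+\le u\,4^{-k-1}=\kappa r_o2^{-k-1}.$$
Each $j$ has a $k$ with $r_j\le t_k\le 2r_j$. Summing over $k\ge1$ gives $\mathbb E\max_j(Y_j-8\kappa r_j)_+\le\kappa r_o/2$. Thus $8\kappa r=2304\,r$ satisfies (1). ∎

**Proof of Corollary 2.** Let $\varphi$ be the normal density. The Mills ratio bound $\varphi(a)\le(a+1/a)\bar\Phi(a)$ gives $\mathbb E(Z_j-w_j)_+\le w_j\bar\Phi(w_j/\sigma_j)$ when $w_j\ge\sigma_j$. The first claim follows from
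$$(\theta_c-\theta_{\pi_w(X)})_+\le\sum_j(Z_j-w_j)_++|Z_c|+w_c.$$

For the second, put $w=2304\,r$ and $U_j=(Z_j-w_j)_+$. By (1), $\mathbb E\max_jU_j\le w_o+\sigma_o\le2w_o$, so $\Pr(\max_jU_j\le4w_o)\ge1/2$. The events
$$\{U_j>4w_j,\ \ U_i\le4w_o\text{ for all }i\ne j\}$$
are disjoint, and by independence have probability at least $\frac12\bar\Phi(5w_j/\sigma_j)$. Hence $\sum_j2w_j\bar\Phi(5w_j/\sigma_j)\le2w_o$, so $5w$ satisfies (2).

Finally, let $\Lambda=\sum_j\sigma_j/\min_j\sigma_j\ge2$. The vector $\sqrt{2\log\Lambda}\,\sigma$ dominates $\sigma$ and satisfies (2). Conversely, if $\beta\sigma$ is attainable, then $\bar\Phi(11520\max\{\beta,1\})\le1/\Lambda$. Lemma 2 with $j\ne o$ and $u=\sigma_j$ also gives $\beta\ge\bar\Phi(1)/8$. Together these imply $\beta\gtrsim\sqrt{\log\Lambda}$. ∎

## Appendix C: More Details on the Hard Instance

This appendix proves Theorem 5. Let $M$ be a sufficiently large integer, and set
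$$B=2^{6^M},\qquad n=B^{4^M+2},\qquad N=n^2,$$
$$p_\ell=B^{-4^\ell},\qquad\tau_\ell=B^2/p_\ell\qquad(1\le\ell\le M).$$
Put $q=\sum_{\ell=1}^Mp_\ell\le2B^{-4}$ and $p_0=1-q$. Draw an $N\times n$ matrix with independent entries $z_a(j)$, each equal to $\ell$ with probability $p_\ell$. After fixing a suitable matrix, we take $Z=z_\omega$ with $\omega$ uniform on $[N]$.

### C.1 Choice of the matrix

Row $a$ *covers a fraction $\alpha$* of a set $V$ if $z_a(j)\ge1$ for at least $\alpha|V|$ elements $j\in V$. A *pattern* is a tuple $(V_0,\dots,V_{3M})$ of disjoint subsets of $[n]$ with $V_0\neq\emptyset$. For a pattern, let $j^*=\min V_0$. Let $\mathcal L_0$ be the set of rows that cover $1/8$ of some $V_t$ with $|V_t|\ge\sqrt B$. Split each $V_t$ into *cells* according to the value of $(z_b(j))_{b\in\mathcal L_0}$.

A row $\omega\notin\mathcal L_0$ is *good* for the pattern if the following hold.

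- **(G1)** $z_\omega(j^*)=0$.
- **(G2)** For every cell $F$ and $1\le\ell\le M$, the number of $j\in F$ with $z_\omega(j)=\ell$ is zero if $|F|p_\ell<1/B$, and is at least $|F|p_\ell/2$ if $|F|p_\ell\ge B$.
- **(G3)** For all $a\notin\mathcal L_0\cup\{\omega\}$, $0\le t\le3M$ and $0\le\ell\le M$,
$$\sum_{j\in V_t}\mathbf 1\{z_\omega(j)=\ell\}\big(\mathbf 1\{z_a(j)\ge1\}-\tfrac14\big)\le\sqrt B.$$

**Lemma 5.** *There is a matrix for which every pattern has at most $\sqrt B$ cells and at least $(1-1/M)N$ good rows.*

*Proof.* A row covers $1/8$ of a fixed set of size $v$ with probability at most $2^vq^{v/8}\le B^{-v/3}$. Let $k=4(4^M+3)$ and $v\ge\sqrt B$, so that $N\le B^{v/12}$. The probability that some $k$ rows each cover $1/8$ of a common set of size $v$ is at most
$$n^vN^kB^{-kv/3}\le(nB^{-k/4})^v=B^{-v}.$$
Sum over $v$. With probability $1-o(1)$ as $M\to\infty$, every pattern has $|\mathcal L_0|\le(3M+1)k\le5^M$. It then has at most $(3M+1)(M+1)^{5^M}\le\sqrt B$ cells.

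Fix a pattern. Membership of a row in $\mathcal L_0$ depends only on that row and has probability at most $1/2$. Condition on $\mathcal L_0$ and its rows, with $|\mathcal L_0|\le5^M$. The other rows remain independent, and the probability of any event for one such row at most doubles. Put $\eta=B^{-1/4}$.

Under the unconditioned law, each pair $(F,\ell)$ violates (G2) with probability at most $4/B$, by Markov's or Chebyshev's inequality. So the remaining rows violate (G1) or (G2) independently, each with probability at most $2(q+4M/\sqrt B)\le\eta$.

For (G3), fix $t$, $\ell$ and the entries of a row $a\notin\mathcal L_0$. The inequality is trivial if $|V_t|<\sqrt B$. Otherwise put $\gamma_j=\mathbf 1\{z_a(j)\ge1\}-\frac14$. The average of $e^{\gamma_j}$ over $V_t$ is at most $\frac18e^{3/4}+\frac78e^{-1/4}<1$. Under the unconditioned law of $z_\omega$, the exponential of the sum in (G3) has mean at most
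$$\exp\Big(p_\ell\sum_{j\in V_t}(e^{\gamma_j}-1)\Big)\le1.$$
The sum therefore exceeds $\sqrt B$ with probability at most $e^{-\sqrt B}$.

Expose the remaining rows in increasing order. Given the earlier rows, $\omega$ violates (G3) for some $a<\omega$ with probability at most $2N(3M+1)(M+1)e^{-\sqrt B}\le\eta$. Exposing them in decreasing order handles $a>\omega$.

The number of rows outside $\mathcal L_0$ that are not good is thus at most a sum of three variables, each stochastically dominated by $\mathrm{Bin}(N,\eta)$. Each exceeds $N/(4M)$ with probability at most $(4eM\eta)^{N/(4M)}\le2^{-N/(4M)}$. There are at most $(3M+2)^n$ patterns and $N=n^2$, so the total failure probability is $o(1)$. Finally, $3N/(4M)+5^M\le N/M$. ∎

Fix such a matrix from now on.

### C.2 A rule with regret at most 9

> **Algorithm 2: Pessimism over a decoded list**
>
> **Input:** $x=\lfloor X\rfloor$, rounded coordinatewise.
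> 1. Let $\mathcal L$ be the set of rows that cover half of some level set $\{j:x_j=y\}$ of size at least $B$, with $y\ge\max x-2M$.
> 2. For each $a\in\mathcal L$, group the candidates satisfying $x_j-z_a(j)\ge\max x-2M$ by the values of $x_j-z_a(j)$ and $(z_b(j))_{b\in\mathcal L\setminus\{a\}}$.
> 3. Put $a$ in $\mathcal C$ if, for all $2\le\ell\le M$, each of its groups that contains a candidate with $z_a(j)=\ell$ contains at least $\tau_{\ell-1}$ candidates with $z_a(j)=\ell-1$.
>
> **Return** the smallest maximizer $\hat\jmath$ of $U(j)=x_j-\max_{a\in\mathcal C}z_a(j)$, where an empty maximum is $0$.

The noise is integral, so $x=\lfloor\theta\rfloor+z_\omega$. At a cost of $1$ in regret, assume that $\theta$ is integral. The rule is invariant under a common integer shift, so assume also that $\max\theta=0$. Then $0\le\max x\le M$.

Use the pattern $V_t=\{j:\theta_j=-t\}$. We always have $U(j^*)\ge-M$, so $x_{\hat\jmath}\ge-M$ and $\theta_{\hat\jmath}\ge-2M$. We show that $\theta_{\hat\jmath}\ge-6$ whenever $\omega$ is good. The regret is then at most $1+6+2M/M=9$. Fix a good $\omega$.

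**Step 1: large errors come with many smaller ones.** Suppose that a cell $F$ contains a candidate with $z_\omega(j)=\ell'$, and let $1\le\ell<\ell'$. By (G2), $|F|\ge1/(Bp_{\ell'})$. Since $p_{\ell'}\le p_\ell^4$ and $p_\ell\le B^{-4}$,
$$|F|p_\ell\ge p_\ell^{-3}/B\ge2\tau_\ell.$$
By (G2) again, $F$ contains at least $\tau_\ell$ candidates with $z_\omega(j)=\ell$.

**Step 2: $\mathcal L\subseteq\mathcal L_0\cup\{\omega\}$, and $\omega\in\mathcal L$ implies $\omega\in\mathcal C$.** A level set $Q$ in line 1 is a disjoint union of at most $M+1$ sets $\{j\in V_t:z_\omega(j)=\ell\}$ with $t\le3M$. By (G3), a row outside $\mathcal L_0\cup\{\omega\}$ is nonzero on at most $|Q|/4+(M+1)\sqrt B<|Q|/2$ elements of $Q$. This proves the inclusion. If $\omega\in\mathcal L$, its groups are therefore unions of cells, and Step 1 shows that $\omega\in\mathcal C$.

**Step 3: if $u\in\{1,3\}$ and at least $\tau_{u+1}$ candidates have $x_j=-u$, then $\omega\in\mathcal L$.** This is immediate if $\omega$ covers half of that level set. Otherwise $|V_u|\ge\tau_{u+1}/2$. Some cell $F\subseteq V_u$ then has $|F|p_{u+1}\ge B^2/(2\sqrt B)\ge2B$. By (G2), at least $B$ candidates have $x_j=1$. Since $\theta\le0$, row $\omega$ covers this entire level set, so $\omega\in\mathcal L$.

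**Step 4: some candidate has $U(j)\ge-2$.** By (G1), $x_{j^*}=0$. Let $\ell=\max_{a\in\mathcal C}z_a(j^*)$. If $\ell\le2$, take $j^*$.

Otherwise the maximum is attained by some $a\in\mathcal C\setminus\{\omega\}$. Since $-\ell\ge\max x-2M$, candidate $j^*$ belongs to a group of $a$. By line 3, there is a set $E$ of at least $\tau_{\ell-1}\ge\tau_2$ candidates with
$$x_j=-1,\qquad z_a(j)=\ell-1,\qquad z_b(j)=z_b(j^*)\ \text{ for all }b\in\mathcal L\setminus\{a\}.$$
Step 3 gives $\omega\in\mathcal L$. Thus $z_\omega(j)=z_\omega(j^*)=0$ on $E$, and $E$ is contained in
$$E'=\{j\in V_1:\ z_a(j)=\ell-1,\ \ z_b(j)=z_b(j^*)\text{ for all }b\in\mathcal L\setminus\{a,\omega\}\}.$$
By Step 2, $E'$ is a union of cells. One of them has $|F|p_{\ell-1}\ge B^2/\sqrt B\ge B$. By (G2), some $j\in E'$ has $z_\omega(j)=\ell-1$. For this candidate, $x_j=\ell-2$ and $z_b(j)\le\ell$ for every $b\in\mathcal C$. Hence $U(j)\ge-2$.

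**Step 5: $\theta_{\hat\jmath}\ge-6$.** If $\omega\in\mathcal L$, then $\omega\in\mathcal C$, so $\theta_{\hat\jmath}\ge U(\hat\jmath)\ge-2$.

Suppose instead that $\omega\notin\mathcal L$ and $\theta_{\hat\jmath}=-t$ with $t\ge7$. Since $x_{\hat\jmath}\ge U(\hat\jmath)\ge-2$, we have $z_\omega(\hat\jmath)\ge t-2$, and in particular $t\le M+2$. Apply Step 1 to the cell of $\hat\jmath$ with $\ell=t-3$. It gives at least $\tau_{t-3}\ge\tau_4$ candidates with $x_j=-3$. Step 3 then gives $\omega\in\mathcal L$, a contradiction.

### C.3 Failure of index rules

Fix the scores and priority order of an index rule. Rank the candidates by $f_j(M)$, breaking ties by priority, and let $T$ be the top half. For $J\notin T$, let $\theta_J=M$ and let all other values be $0$.

Consider the patterns $(T,\emptyset,\dots,\emptyset)$ and $(\{J\},\emptyset,\dots,\emptyset)$. With probability at least $1-2/M$, row $\omega$ is good for both. The first pattern has a cell with $|F|p_M\ge np_M/(2\sqrt B)\ge B$, so (G2) gives some $j\in T$ with $X_j=M$. For the second, (G1) gives $X_J=M$. The rule prefers $j$ to $J$, so it misses $J$ and loses $M$.

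Now draw $J$ uniformly from $[n]$, independently of the scores and the order. The average regret is at least $\frac12M(1-2/M)=M/2-1$. This also covers randomized index rules.

Finally, for a general number $n'$ of candidates, take the largest $M$ whose construction has $n\le n'$. Give each extra candidate the same noise variable as candidate 1. The best member of this group is observed exactly, so Algorithm 2 still achieves regret $9$. Giving the extra candidates value $0$ preserves the lower bound. Since $M=(\log\log n')/\log24+O(1)$ and $2\log24<7$, we have $M/2-1\ge\frac17\log\log n'$ for large $n'$. This proves Theorem 5. ∎
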